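\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\CM}{\mathtt{CM}}
\newcommand{\kn}[2]{#1\,\mathsf{k}\,#2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\LP}{\mathrm{LIiP}^{+}}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}

\begin{document}
\title{Logic of Intuitionistic Interactive Proofs\\ over Input Histories\\
(Completeness and Complexity for Pairing and for Encryption)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's Logic of Intuitionistic interactive Proofs (LIiP) comes with a concrete semantics of message histories, but its adequacy and decidability theorems concern an abstract class of Kripke models. We axiomatise the concrete semantics and determine its complexity in two settings.

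For the original message language, with pairing only, LIiP plus three explicit axiom schemas is sound and complete, and validity is PSPACE-complete. The second setting covers theories of free terms with infinitely many nonces, finitely many agent-independent deduction rules (nonce-free and range-restricted), and a symmetric encryption that accepts arbitrary keys and occurs in no rule but its own two. There, three other schemas give soundness and completeness, and validity is decidable exactly when message deduction is. If deduction is in EXPTIME, validity is complete for alternating exponential time with polynomially many alternations.

LIiP alone is incomplete in the first setting once there are two agents or two nonces, and always in the second. Some hypothesis on the term theory is needed: we give a theory without encryption that has polynomial-time deduction and whose concrete validities are not recursively enumerable.
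\end{abstract}

\section{Introduction}
\paragraph{Subject matter}
LIiP \cite{LIiP} extends intuitionistic propositional logic (IL) by atoms $\kn aM$, read ``agent $a$ knows message $M$'', and by a modality $M\pm\phi$, read ``$M$ proves $\phi$ to the communication medium $\CM$''. Its intended states are \emph{input histories}, which are finite sequences of message receptions. We study the formulas that are valid over these histories.

\paragraph{Goal}
The main theorem of \cite{LIiP} (Theorem~3, followed there by the finite-model property and decidability) states that LIiP is adequate for all models of a certain abstract interface. The histories form one instance of that interface. We want adequacy for the histories themselves, together with the exact cost of deciding validity. We also want to cover cryptographic messages, which \cite{LIiP} leaves to applications.

\subsection{Motivation}
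Table~\ref{tab} summarises our results. Two observations explain why its rows differ.

\begin{table}[ht]
\centering\small
\caption{Axioms and complexity (term theories as in Definition~\ref{def:terms})}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
\bf semantics & \bf term theory & \bf axioms & \bf complexity\\\hline
abstract & deduction in PSPACE & LIiP & PSPACE-complete\\\hline
histories & pure & LIiP + 3 schemas & PSPACE-complete\\\hline
histories & cryptographic, & LIiP + 3 schemas & $\AEXP$-complete\\
 & deduction in EXPTIME & & \\\hline
histories & one with deduction in P & no effective ones & not r.e.\\\hline
\end{tabular}
\end{table}

\subsubsection{Histories}
In a history, the medium overhears every message, any message can arrive next, and each event has a single recipient. The abstract interface enforces none of this. A countermodel for LIiP therefore need not describe any possible communication.

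\subsubsection{Ciphertexts}
An agent who holds a ciphertext knows the plaintext on condition of learning the key. Intuitionistic implication detects such conditional knowledge, even when the ciphertext does not occur in the formula. Thus a formula about $n$ messages can speak about arbitrary Horn theories over them, and these are objects of size exponential in $n$.

\subsection{Contribution}
\begin{enumerate}
\item We define an extension $\LP$ of LIiP by three schemas, in one version for the pure theory and one for all cryptographic theories. We prove it \emph{sound and complete for input histories}, for any finite set of agents (Theorem~\ref{thm:adequacy}). LIiP itself is incomplete for every cryptographic theory, and for the pure theory with at least two agents or two nonces (Proposition~\ref{prop:incomplete}).
\item We prove that validity over histories is PSPACE-complete for the pure theory. For a cryptographic theory it is decidable if and only if deduction is, and it is $\AEXP$-\emph{complete} if deduction is in EXPTIME (Theorem~\ref{thm:complexity}). Here $\AEXP$ is alternating exponential time with polynomially many alternations. LIiP itself is PSPACE-complete whenever deduction is in PSPACE (Proposition~\ref{prop:abstract}).
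\item We show that no effective axiomatisation exists for term theories in general, even with polynomial-time deduction. Adding encryption to our counterexample makes its logic decidable (Theorem~\ref{thm:nonre}).
\end{enumerate}
From \cite{LIiP} we take definitions only (see Remark~\ref{rem:source}).

\subsection{Roadmap}
Section~\ref{sec:syn} gives the axioms. Section~\ref{sec:sem} proves soundness, and then proves completeness by passing through finite descriptions of histories. Section~\ref{sec:alg} turns these descriptions into algorithms. Related work is discussed in Section~\ref{sec:concl}. The appendix contains the exponential lower bound and two further proofs.

\section{$\LP$}
\subsection{Syntactically}\label{sec:syn}
Fix a finite set $\A$ of agent names with $\CM\in\A$, and a countable set $\N$ of atomic data, called \emph{nonces}. Names and nonces are the \emph{basic} messages.

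\begin{definition}[Term theories]\label{def:terms}
A \emph{term theory} consists of finitely many function symbols and finitely many rules $\tau_1,\dots,\tau_m/\tau_0$ with $m\ge0$. The $\tau_i$ are terms over variables, function symbols and agent names. Every variable of $\tau_0$ must occur in a premise (range restriction). Pairing is always present, with the rules
\[x,y/(x,y)\qquad (x,y)/x\qquad (x,y)/y.\]
\emph{Messages} are the variable-free terms over the function symbols and $\A\cup\N$. We write $\cl(D)$ for the closure of a set $D$ of messages under all instances of the rules. \emph{Deduction} is the problem of deciding $N\in\cl(X\cup\{a\})$, given a message $N$, a finite set $X$ and $a\in\A$. The theory is
\begin{itemize}
\item \emph{pure} if it has only pairing and its three rules;
\item \emph{cryptographic} if $\N$ is infinite and there is a binary symbol $[x]_y$ that has the rules $x,y/[x]_y$ and $[x]_y,y/x$ and occurs in no other rule.
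\end{itemize}
\end{definition}

The pure theory is that of \cite{LIiP}. The encryption rules are those of Dolev and Yao \cite{DY}, in the form proposed in \cite{LiP}. A cryptographic theory may have further symbols and rules, for example for hashing or public-key encryption.

For a finite nonempty $X$, let $\langle X\rangle$ be a nested pair listing $X$. A closed set contains $\langle X\rangle$ if and only if it includes $X$. In the pure theory, $M\in\cl(D)$ if and only if every basic subterm of $M$ occurs in $D$.

\begin{fact}[Fresh nonces]\label{fact:nonce}
Let $D$ contain an agent name, and let $\nu$ be a nonce not occurring in $D$. Then $\nu$ does not occur in $\cl(D)$, and every $\nu$-free member of $\cl(D\cup\{\nu\})$ is in $\cl(D)$.
\end{fact}
\begin{proof}
The first claim follows from range restriction. For the second, replace $\nu$ by the agent name throughout a derivation.
\end{proof}

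\begin{definition}[LIiP \cite{LIiP}]
Formulas are built from infinitely many ordinary variables and the \emph{knowledge atoms} $\kn aM$ by $\wedge,\vee,\neg,\to$ and $M\pm{}$. (We drop the subscript $\CM$ of $\pm$.) Put $\top:=\kn\CM\CM$ and $\bot:=\neg\top$. The axioms are those of IL and
\begin{itemize}
\item $\kn aa$, and $\bigwedge_{i=1}^m\kn a{M_i}\to\kn a{M_0}$ for each rule instance $M_1,\dots,M_m/M_0$;
\item $M\pm\kn\CM M$ \hfill(self-knowledge)
\item $(M\pm(\phi\to\psi))\to((M\pm\phi)\to M\pm\psi)$ \hfill(K)
\item $(M\pm\phi)\to(\kn\CM M\to\phi)$ \hfill(ET)
\item $(M\pm\phi)\to\neg\neg(\kn\CM M\wedge\phi)$ \hfill(ID)
\item $\phi\to M\pm\phi$. \hfill(MM)
\end{itemize}
The rules are \emph{modus ponens} and (EA): from $\kn\CM M\to\kn\CM{M'}$ infer $(M'\pm\phi)\to M\pm\phi$.
\end{definition}

\begin{lemma}[Elimination of the modality]\label{lem:elim}
LIiP proves $\neg\neg\,\kn\CM M$ and
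\[(M\pm\phi)\leftrightarrow(\kn\CM M\to\phi).\]
\end{lemma}
\begin{proof}
The first formula follows from self-knowledge and ID. In the second, left to right is ET. Conversely, $\kn\CM M\to\phi$ implies $M\pm(\kn\CM M\to\phi)$ by MM, and this implies $M\pm\phi$ by K and self-knowledge.
\end{proof}

For a finite set $X$ of messages, the \emph{$a$-clause} $X\Rightarrow_aN$ is the formula $\bigwedge_{M\in X}\kn aM\to\kn aN$. For $X=\emptyset$ it is just $\kn aN$. For a finite set $Y$, we write $X\Rightarrow_aY$ for $\bigwedge_{N\in Y}(X\Rightarrow_aN)$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$.

\begin{definition}[The axioms of $\LP$]
$\LP$ has the axioms and rules of LIiP and three more schemas: \emph{overhearing} (O), \emph{reception} (R) and \emph{asynchrony} (A). Below, $\chi$ is any formula and $\alpha_{-a}:=\bigvee_{b\in\A\setminus\{a,\CM\}}\alpha_b$.

\medskip\noindent\emph{Pure theory.} The letter $d$ ranges over basic messages.
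\begin{itemize}
\item[(O)] $\kn ad\to\kn\CM d$, for $d\ne a$.
\item[(R)] $(\kn ad\to\bigvee\Delta)\to\bigvee\Delta$, where $\Delta$ is a finite set of knowledge atoms about basic messages that contains neither $\kn ad$ nor $\kn\CM d$.
\item[(A)] Given finite sets $Y_b$ of basic messages for $b\in\A$, put $\alpha_b:=\bigvee_{d\in Y_b}\kn bd$ and $\alpha:=\bigvee_{b\in\A}\alpha_b$. The axiom is
\[\Big(\bigwedge_{a\in\A}\ \bigwedge_{X\subseteq Y_\CM}\gamma_{a,X}\Big)\to\big(\alpha\vee(\alpha\to\chi)\big),\]
where $\gamma_{a,X}$ is
\[\Big(\alpha\wedge\bigwedge_{d\in X}\kn ad\Big)\to\Big(\chi\vee\alpha_{-a}\vee\bigvee_{d\in Y_\CM\setminus X}\kn\CM d\Big).\]
\end{itemize}

\noindent\emph{Cryptographic theories.} For clauses $g=(X\Rightarrow_aN)$ and $h=(Y\Rightarrow_bV)$, put $h[g]:=h$ if $b\notin\{a,\CM\}$, and otherwise
\[h[g]:=h\vee\big((Y\Rightarrow_bX\cup\{a\})\wedge(Y\cup\{N\}\Rightarrow_bV)\big).\]
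\begin{itemize}
\item[(O)] $(X\Rightarrow_aN)\to(X\cup\{a\}\Rightarrow_\CM N)$.
\item[(R)] $(g\to\bigvee\Delta)\to\bigvee_{h\in\Delta}h[g]$, for a clause $g$ and a finite set $\Delta$ of clauses.
\item[(A)] Given finite disjunctions $\alpha_b$ of $b$-clauses for $b\ne\CM$, put $\alpha:=\bigvee_{b\ne\CM}\alpha_b$. The axiom is
\[\Big(\bigwedge_{a\ne\CM}\big(\alpha_a\to(\chi\vee\alpha_{-a})\big)\Big)\to\big(\alpha\vee(\alpha\to\chi)\big).\]
\end{itemize}
\end{definition}

Schema (R) says that a piece of knowledge can be supplied without unnecessary side effects. Schema (A) says that when $\alpha$ first becomes true, this is due to a single reception.

\subsection{Semantically}\label{sec:sem}
\subsubsection{Concretely}

\begin{definition}[Concrete models \cite{LIiP}]
An \emph{event} is a pair $e=(a,M)$ of a recipient and a message. A \emph{history} is a finite word of events. We write $\mathtt 0$ for the empty history and $\sqsubseteq$ for the prefix order. Let $\msgs_\CM(s)$ be the set of all messages in the events of $s$. For $a\neq\CM$, let $\msgs_a(s)$ be the set of those with recipient $a$. Put
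\[\cl_a^s(X):=\cl(\{a\}\cup\msgs_a(s)\cup X).\]
A \emph{concrete model} is an intuitionistic Kripke model on the set of all histories, ordered by $\sqsubseteq$, in which
\begin{itemize}
\item ordinary variables denote arbitrary upward-closed sets;
\item $s\models\kn aM$ iff $M\in\cl_a^s(\emptyset)$;
\item $s\models M\pm\phi$ iff $s'\models\phi$ for all $s'\sqsupseteq s$ with $M\in\cl_\CM^{s'}(\emptyset)$.
\end{itemize}
A formula is \emph{concretely valid} if it holds at every history of every concrete model.
\end{definition}

The last clause is the concrete accessibility of \cite[Definition~3]{LIiP}, in the form of Fact~1.2 there. It gives $M\pm\phi$ the meaning of $\kn\CM M\to\phi$.

\begin{lemma}[Clauses]\label{lem:clause}
$s\models X\Rightarrow_aN$ if and only if $N\in\cl_a^s(X)$.
\end{lemma}
\begin{proof}
For ``only if'', extend $s$ by sending the members of $X$ to $a$. For ``if'', note that $\cl_a^s(X)\subseteq\cl_a^{s'}(\emptyset)$ whenever $s'\sqsupseteq s$ and $a$ knows all of $X$ at $s'$.
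\end{proof}

In a cryptographic theory, for a finite nonempty $X$ and a nonce $r$, define the \emph{lock}
\[\ell_r(X,N):=[(N,r)]_{\langle X\rangle}.\]
Whoever knows the lock and all of $X$ knows $N$. The next lemma says that locks with a fresh $r$ have no other effect, whatever the remaining rules are.

\begin{lemma}[Locks]\label{lem:lock}
In a cryptographic theory, let $C$ be a closed set containing an agent name, and let $D\subseteq C$. Let $\ell_i=\ell_r(X_i,N_i)$ for $i\in I$, where $r$ occurs in none of $D$, $X_i$, $N_i$. Suppose that $X_i\subseteq C$ implies $N_i\in C$, for every $i$. Then every $r$-free member of $\cl(D\cup\{\ell_i\mid i\in I\})$ is in $C$.
\end{lemma}
\begin{proof}
Let $c\in C$ be a name, and let $J:=\{i\mid X_i\not\subseteq C\}$. Define a map $\rho$ on messages recursively. It sends $r$ and each $\ell_j$ with $j\in J$ to $c$, fixes all other constants, and commutes with the head symbol of every other message. Then $\rho$ fixes $r$-free messages. So it suffices to show that $C':=\rho^{-1}(C)$ is closed and contains $D$ and the locks.

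Clearly $D\subseteq C'$. For each $i$, either $\rho(\ell_i)=c$, or $i\notin J$ and $\rho(\ell_i)=[(N_i,c)]_{\langle X_i\rangle}\in C$.

If a rule does not mention encryption, then $\rho$ maps its instances to its instances, because rules mention no nonces. So $C'$ is closed under that rule. It is closed under encryption, since $\rho([M]_K)$ is $c$ or $[\rho M]_{\rho K}$.

Finally let $[M]_K,K\in C'$. If $[M]_K=\ell_j$ with $j\in J$, then $\langle X_j\rangle=K=\rho K\in C$, contrary to the choice of $J$. Hence $[\rho M]_{\rho K}\in C$ and $\rho K\in C$, so that $\rho M\in C$.
\end{proof}

Call an intuitionistic Kripke model \emph{suitable} if two conditions hold at every point: the messages known to each agent $a$ form a closed set containing $a$, and $\neg\neg\,\kn\CM M$ is true for all $M$. In such a model we read $M\pm\phi$ as $\kn\CM M\to\phi$. Concrete models are suitable, since the event $(\CM,M)$ can always be appended.

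\begin{proposition}[Soundness]\label{prop:sound}
LIiP is sound for suitable models. For pure and cryptographic theories, all theorems of $\LP$ are concretely valid.
\end{proposition}
\begin{proof}
Under this reading of $\pm$, self-knowledge, K, ET and MM are theorems of IL, EA is derivable in IL, and ID follows from $\neg\neg\,\kn\CM M$. It remains to check the new schemas.

(O) follows from $\msgs_a(s)\subseteq\msgs_\CM(s)$, using Lemma~\ref{lem:clause} in the cryptographic case.

(R), pure case. Appending $(a,d)$ makes $\kn ad$ true and changes no member of $\Delta$.

(R), cryptographic case. Let $g=(X\Rightarrow_aN)$ and $s\models g\to\bigvee\Delta$. Take $r$ not occurring in $s,g,\Delta$, and put $s':=s\,(a,\ell_r(X\cup\{a\},N))$. Then $s'\models g$, so $s'$ satisfies some $h=(Y\Rightarrow_bV)\in\Delta$. If $b\notin\{a,\CM\}$, then $s\models h$ by Lemma~\ref{lem:clause}. Otherwise we apply Lemma~\ref{lem:lock} with $D=\{b\}\cup\msgs_b(s)\cup Y$.
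\begin{itemize}
\item If $X\cup\{a\}\not\subseteq\cl(D)$, take $C=\cl(D)$. This gives $s\models h$.
\item If $X\cup\{a\}\subseteq\cl(D)$, take $C=\cl(D\cup\{N\})$. This gives the second disjunct of $h[g]$ at $s$.
\end{itemize}

(A). Suppose that $\alpha\vee(\alpha\to\chi)$ fails at $s$. Some $s'\sqsupseteq s$ satisfies $\alpha$ and not $\chi$. Let $s''$ be the shortest prefix of $s'$ that satisfies $\alpha$. It properly extends $s$; let $(a,M)$ be its last event. At $s''$, $\chi$ fails by persistence. Also $\alpha_{-a}$ fails there, because the last event affects only $a$ and $\CM$.

In the cryptographic case it follows that $a\neq\CM$ and $s''\models\alpha_a$. So the conjunct for $a$ fails at $s$. In the pure case let $X:=\{d\in Y_\CM\mid s''\models\kn\CM d\}$. The medium has just learnt the members of $X$, so they occur in $M$ and $a$ knows them. So $\gamma_{a,X}$ fails at $s$.
\end{proof}

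\begin{proposition}[Incompleteness of LIiP]\label{prop:incomplete}
Some concretely valid formula is unprovable in LIiP if the theory is cryptographic, or if it is pure with $|\A|\ge2$ or $|\N|\ge2$.
\end{proposition}
\begin{proof}
Let $p=\kn\CM d$ and $q=\kn\CM{d'}$ for distinct nonces $d,d'$. In the pure case with an agent $a\neq\CM$, we may instead take $p=\kn\CM a$ and $q=\kn a\CM$.

In the pure case, $(p\to q)\to q$ is an instance of (R). It fails in the suitable two-point chain in which each agent $b$ first knows $\cl(\{b\})$ and then everything.

In the cryptographic case, (R) with $g=(p\to q)$ and $\Delta=\{q\}$ yields $((p\to q)\to q)\to(p\vee q)$. This fails in the suitable three-point chain in which $b$ knows $\cl(\{b\})$, then $\cl(\{b,d\})$, then everything.
\end{proof}

Since $p\vee q$ fails at $\mathtt 0$, the pure law $(p\to q)\to q$ is not valid in a cryptographic theory. So encryption changes the logic even of formulas that mention no ciphertext.

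\subsubsection{Abstractly}\label{sec:abs}
Let the theory be pure or cryptographic, and fix a formula $\phi$. By Lemma~\ref{lem:elim} we may assume that $\phi$ has no modality. In the pure case, the pairing axioms let us assume that it mentions only basic messages. We treat $\bot$ as a constant and $\neg\psi$ as $\psi\to\bot$. These changes take polynomial time and preserve both provability and validity.

Let $\Sub$ be the set of subformulas of $\phi$. Let $Z$ consist of the agent names and of all $M$ such that some $\kn aM$ is in $\Sub$.

\begin{definition}[Profiles and steps]
The \emph{$a$-tests} are the clauses $X\Rightarrow_aN$ with $X\subseteq Z$ and $N\in Z$. In the pure case we allow only $X=\emptyset$. For a set $P$ of tests, let $P_a$ be its set of $a$-tests, and put $P_a(X):=\{N\mid(X\Rightarrow_aN)\in P\}$. We call $P$ a \emph{profile} if, for every $a$,
\begin{itemize}
\item (pure case) $a\in P_a(\emptyset)$ and $P_a(\emptyset)\setminus\{a\}\subseteq P_\CM(\emptyset)$;
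\item (cryptographic case) $P_a(\cdot)$ is a closure operator on $Z$, and for all $X\subseteq Z$,
\[\cl(X\cup\{a\})\cap Z\ \subseteq\ P_a(X)\ \subseteq\ P_\CM(X\cup\{a\}).\]
\end{itemize}
For profiles $P\subseteq Q$, there is a \emph{step} $P\step Q$ if some agent $a$ satisfies
\begin{itemize}
\item $P_b=Q_b$ for all $b\notin\{a,\CM\}$, and
\item in the pure case, also $Q_\CM(\emptyset)\setminus P_\CM(\emptyset)\subseteq Q_a(\emptyset)$.
\end{itemize}
In particular $P\step P$. We write $\pr(s)$ for the set of tests true at $s$.
\end{definition}

\begin{lemma}[Steps]\label{lem:step}
If $P\subsetneq R$ are profiles, then $P\step Q\subseteq R$ for some profile $Q\ne P$. Hence $R$ is reachable from $P$ by steps.
\end{lemma}
\begin{proof}
If $P_\CM\ne R_\CM$, let $a=\CM$. Otherwise choose $a$ with $P_a\ne R_a$. Obtain $Q$ from $P$ by replacing $P_a$ with $R_a$. Then $Q\subseteq R$ and $Q_\CM=R_\CM$, so $Q$ inherits from $R$ the conditions that relate the agents to $\CM$. Thus $Q$ is a profile, and $a$ witnesses the step.
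\end{proof}

\begin{lemma}[Profiles of histories]\label{lem:hist}\
\begin{enumerate}
\item $\pr(s)$ is a profile, and $\pr(s)\step\pr(se)$ for every event $e$.
\item If $\pr(s)\step Q$, then there are infinitely many events $e$ such that $\pr(se)=\pr(s)$ and $\pr(see')=Q$ for some event $e'$.
\item Every profile is $\pr(s)$ for some $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:clause} and the definitions. Every profile includes $\pr(\mathtt 0)$, so part 3 follows from part 2 and Lemma~\ref{lem:step}. For part 2, put $P:=\pr(s)$ and let $a$ witness the step.

\emph{Pure case.} Let $e=(\CM,M)$, where $M$ is any message built from $\CM$ alone. Put
\[X:=(Q_a(\emptyset)\setminus P_a(\emptyset))\cup(Q_\CM(\emptyset)\setminus P_\CM(\emptyset)).\]
The step condition gives $X\subseteq Q_a(\emptyset)$. Since $a\in P_a(\emptyset)$ and $Q$ is a profile, also $X\subseteq Q_\CM(\emptyset)$. So $e'=(a,\langle X\rangle)$ works, or $e'=e$ if $X$ is empty.

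\emph{Cryptographic case.} Let $\nu,r$ be distinct nonces occurring neither in $s$ nor in $Z$, and let $e=(\CM,\nu)$. By Fact~\ref{fact:nonce}, $\pr(se)=P$. Let $e'=(a,\langle L\rangle)$, where $L$ consists of the following locks, for all $X\subseteq Z$:
\[\ell_r(X\cup\{a\},N)\ \text{ for }N\in Q_a(X),\qquad
\ell_r(X\cup\{\nu\},N)\ \text{ for }N\in Q_\CM(X).\]
Agents other than $a$ and $\CM$ are unaffected. Let $b\in\{a,\CM\}$ and $Y\subseteq Z$, and put $\bar Y:=Q_b(Y)$. We show that $\cl_b^{see'}(Y)\cap Z=\bar Y$.

The inclusion $\supseteq$ holds because $a$ knows $a$ and $\CM$ knows $\nu$. For $\subseteq$, let $C:=\cl_b^{se}(\bar Y)$. Then $C\cap Z=P_b(\bar Y)=\bar Y$, since $\bar Y\subseteq P_b(\bar Y)\subseteq Q_b(\bar Y)=\bar Y$. We check the hypothesis of Lemma~\ref{lem:lock} for both kinds of lock.
\begin{itemize}
\item If $X\cup\{a\}\subseteq C$, then $X\cup\{a\}\subseteq\bar Y$. So $Q_a(X)\subseteq Q_b(X\cup\{a\})\subseteq\bar Y$.
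\item If $X\cup\{\nu\}\subseteq C$, then $b=\CM$ by Fact~\ref{fact:nonce}, and $X\subseteq\bar Y$. So $Q_\CM(X)\subseteq\bar Y$.
\end{itemize}
That lemma, with $D=\{b\}\cup\msgs_b(se)\cup Y$, gives the inclusion.
\end{proof}

A \emph{prime theory} is a set $w\supseteq\LP$ of formulas that is closed under \emph{modus ponens}, omits $\bot$, and contains a disjunct of each of its disjunctions. We use two standard facts about extensions of IL. Each non-theorem is omitted by some prime theory. If $\psi\to\psi'\notin w$, then some prime theory $w'\supseteq w$ contains $\psi$ and omits $\psi'$. Let $\pr(w)$ be the set of tests in $w$.

\begin{lemma}[Profiles of theories]\label{lem:theory}
Let $w$ be a prime theory.
\begin{enumerate}
\item $\pr(w)$ is a profile.
\item For each profile $Q\supseteq\pr(w)$, there is a prime $w'\supseteq w$ with $\pr(w')=Q$.
\item Let $w'\supseteq w$ be prime and $\chi\notin w'$. Then either $\pr(w)\step\pr(w')$, or there is a prime $w''\supseteq w$ with $\chi\notin w''$ and $\pr(w)\step\pr(w'')\ne\pr(w)$.
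\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from IL, the term axioms and (O).

For part 2, suppose that $g\in Q\setminus\pr(w)$, and let $\Delta$ be the set of tests outside $Q$. We claim that $g\to\bigvee\Delta\notin w$. Given the claim, some prime extension of $w$ contains $g$ and has its profile inside $Q$. Finitely many repetitions then reach $Q$.

In the pure case, $g=\kn ad$ with $d\ne a$, so $Q$ contains both $\kn ad$ and $\kn\CM d$. As $\bigvee\Delta\notin w$, the claim follows from (R).

In the cryptographic case, let $g=(X\Rightarrow_aN)$. If the claim fails, (R) gives $h[g]\in w$ for some $h=(Y\Rightarrow_bV)\in\Delta$. Since $h\notin w$, we have $b\in\{a,\CM\}$, and $w$ contains the second disjunct of $h[g]$. That disjunct is a conjunction of tests, which therefore lie in $Q$. So $X\cup\{a\}\subseteq Q_b(Y)$ and $V\in Q_b(Y\cup\{N\})$. Now
\[N\in Q_a(X)\subseteq Q_b(X\cup\{a\})\subseteq Q_b(Y),\]
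whence $V\in Q_b(Y)$. This contradicts $h\notin Q$.

For part 3, take the instance of (A) in which each $\alpha_b$ is the disjunction of the $b$-tests outside $w$. Then $\alpha\notin w$. If $\alpha\notin w'$, then $\pr(w)$ and $\pr(w')$ differ at most in $\CM$-tests, so $\pr(w)\step\pr(w')$.

If $\alpha\in w'$, then $\alpha\to\chi\notin w$. So some conjunct of the antecedent of (A), say one for the agent $a$, is not in $w$. Let $w''\supseteq w$ be prime, containing the antecedent of that conjunct and omitting its consequent. Then $\chi\notin w''$. Also $\alpha\in w''$, so $\pr(w'')\neq\pr(w)$. As $\alpha_{-a}\notin w''$, the two profiles agree outside $a$ and $\CM$. In the pure case the conjunct is some $\gamma_{a,X}$. Every member of $Z$ that is new to $\CM$ then lies in $X$, and so is known to $a$. Thus $a$ witnesses a step.
\end{proof}

\begin{definition}[Certificates]
A \emph{type} is a set $t\subseteq\Sub$ with $\bot\notin t$ such that, for formulas in $\Sub$:
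\begin{itemize}
\item a conjunction is in $t$ iff both conjuncts are, and a disjunction iff some disjunct is;
\item if $\psi\to\psi'$ and $\psi$ are in $t$, so is $\psi'$; and if $\psi'$ is in $t$, so is $\psi\to\psi'$.
\end{itemize}
An implication $\psi\to\psi'\in\Sub$ is \emph{pending} in $t$ if neither it nor $\psi$ is in $t$.

A \emph{node} is a pair $(P,t)$ of a profile and a type that agree on the knowledge atoms in $\Sub$. We write $(P,t)\step(Q,u)$ if $P\step Q$ and $t\subseteq u$. A \emph{certificate} is a set $G$ of nodes such that, for each $(P,t)\in G$:
\begin{itemize}
\item[(G1)] if $P\step Q$, then $(Q,u)\in G$ for some $u\supseteq t$;
\item[(G2)] if $\chi$ is pending in $t$, then some $(Q,u)\in G$ other than $(P,t)$ satisfies $(P,t)\step(Q,u)$ and $\chi\notin u$.
\end{itemize}
\end{definition}

\begin{theorem}[Concrete adequacy]\label{thm:adequacy}
Let the term theory be pure or cryptographic. Then a formula is provable in $\LP$ if and only if it is concretely valid. More precisely, for $\phi$ prepared as above, the following are equivalent:
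\begin{enumerate}
\item $\phi$ is not provable in $\LP$;
\item some certificate contains a node $(P,t)$ with $\phi\notin t$;
\item $\phi$ is not concretely valid.
\end{enumerate}
\end{theorem}
\begin{proof}
$3\Rightarrow1$ is Proposition~\ref{prop:sound}.

$1\Rightarrow2$. Let $G$ consist of the nodes $(\pr(w),w\cap\Sub)$ for all prime $w$. One of them omits $\phi$. Condition (G1) holds by Lemma~\ref{lem:theory}.2. For (G2), let $\chi=\psi\to\psi'$ be pending in $w\cap\Sub$. Take a prime $w'\supseteq w$ that contains $\psi$ and omits $\psi'$, and hence omits $\chi$. By Lemma~\ref{lem:theory}.3, either $w'$ or some $w''$ supplies the required node. It differs from the node of $w$, by $\psi$ in the first case and by its profile in the second.

$2\Rightarrow3$. Let $(P_0,t_0)\in G$ with $\phi\notin t_0$. By Lemma~\ref{lem:hist}.3, choose $s_0$ with $\pr(s_0)=P_0$. We label each $s\sqsupseteq s_0$ by a node $\lambda(s)=(\pr(s),t(s))\in G$, starting with $\lambda(s_0)=(P_0,t_0)$, so that
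\begin{itemize}
\item[(a)] $\lambda(s)\step\lambda(se)$ for every event $e$;
\item[(b)] every $n\in G$ with $\lambda(s)\step n$ labels some extension of $s$.
\end{itemize}
Treat the histories by increasing length. When $s$ is treated, it is already labelled, and at most one of its proper extensions, a child, is labelled. There are finitely many $n=(Q,u)\in G$ with $\lambda(s)\step n$. For each of them, Lemma~\ref{lem:hist}.2 gives events $e_n,e'_n$ with $\pr(se_n)=\pr(s)$ and $\pr(se_ne'_n)=Q$. We may choose the children $se_n$ distinct and not yet labelled. Label $se_n$ by $\lambda(s)$ and $se_ne'_n$ by $n$. Label the remaining unlabelled children using Lemma~\ref{lem:hist}.1 and (G1). This maintains the invariant and ensures (a) and (b).

Make an ordinary variable $p$ true exactly at those $s\sqsupseteq s_0$ with $p\in t(s)$. By (a), this defines a concrete model. We show by induction on $\psi\in\Sub$ that, for all $s\sqsupseteq s_0$,
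\[s\models\psi\quad\text{iff}\quad\psi\in t(s).\]
Atoms, $\bot$, conjunction and disjunction are immediate. Let $\chi=\psi\to\psi'$. If $\chi\in t(s)$, then $\chi\in t(s')$ for all $s'\sqsupseteq s$ by (a), so $s\models\chi$ by the induction hypothesis. If $\chi\notin t(s)$, apply (G2) and (b) for as long as $\chi$ is pending. The labels grow strictly, so this stops at some $s'\sqsupseteq s$. There $\psi\in t(s')$ and $\chi\notin t(s')$, so $\psi'\notin t(s')$. Hence $s\not\models\chi$.

In particular, $s_0\not\models\phi$.
\end{proof}

\subsection{Algorithmically}\label{sec:alg}
We keep the notation of Section~\ref{sec:abs}. The union of all certificates is a certificate; call its nodes \emph{good}. In the cryptographic case, chains of profiles can be exponentially long, so a direct recursion on (G1) and (G2) could alternate exponentially often. The next lemma replaces it by a recursion on types alone. For a type $t$, let
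\begin{itemize}
\item $U_t$ be the set of profiles $Q$ such that $(Q,u)$ is good for some $u\supsetneq t$;
\item $W_t$ be the set of profiles $R$ such that $(R,t)$ is a node and, for each $\chi$ pending in $t$, there is a good $(R',u)$ with $R\step R'$, $u\supsetneq t$ and $\chi\notin u$.
\end{itemize}

\begin{lemma}[Recursion on types]\label{lem:rec}
A node $(P,t)$ is good if and only if
\begin{itemize}
\item[$(*)$] $P$, and every profile $Q\supseteq P$ outside $U_t$, is included in some member of $W_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(P,t)$ be good, and let $Q$ be one of the profiles named in $(*)$. Then $(Q,t)$ is good. Indeed, Lemma~\ref{lem:step} and (G1) give a good $(Q,u)$ with $u\supseteq t$, and $u=t$ if $Q\notin U_t$. Take a maximal $R\supseteq Q$ such that $(R,t)$ is good. By maximality, the witnesses for (G2) at $(R,t)$ have strictly larger types. So $R\in W_t$.

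Conversely, fix $t$ and let $H$ be the set of nodes $(P,t)$ that satisfy $(*)$. Observe that if $(P,t)\in H$ and $Q$ is a profile with $P\subseteq Q\subseteq R\in W_t$, then $(Q,t)\in H$. It is a node because $P$ and $R$ agree on the knowledge atoms in $\Sub$, and it inherits $(*)$.

We show that $H$ together with the good nodes is a certificate. Let $(P,t)\in H$. For (G1), let $P\step Q$. Either $Q\in U_t$, or $(Q,t)\in H$ by $(*)$ and the observation. For (G2), take $R\in W_t$ with $P\subseteq R$. If $P=R$, the definition of $W_t$ provides the witnesses. Otherwise Lemma~\ref{lem:step} gives $Q\neq P$ with $P\step Q\subseteq R$, and $(Q,t)\in H$ is a witness for every pending $\chi$.
\end{proof}

\begin{theorem}[Complexity]\label{thm:complexity}
Fix the agents and the term theory.
\begin{enumerate}
\item For the pure theory, concrete validity is PSPACE-complete.
\item For a cryptographic theory, concrete validity is $\AEXP$-hard, and it is decidable if and only if deduction is. If deduction is in EXPTIME, it is $\AEXP$-complete.
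\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:adequacy}, $\phi$ is invalid if and only if some good node omits it. Guess such a node. By Lemma~\ref{lem:rec}, the following alternating procedure tests whether $(P,t)$ is good.

Check that $(P,t)$ is a node, and choose a profile $Q\supseteq P$ universally. Then choose existentially between two options.
\begin{itemize}
\item Check that $Q\ne P$, guess $u\supsetneq t$, and test $(Q,u)$.
\item Guess $R\supseteq Q$ such that $(R,t)$ is a node. Choose a pending $\chi$ universally, accepting if there is none. Guess $R'$ and $u\supsetneq t$ with $R\step R'$ and $\chi\notin u$, and test $(R',u)$.
\end{itemize}
The type grows at each call. So each branch makes at most $|\Sub|+1$ calls, with a bounded number of alternations per call.

In the pure case, profiles have polynomial size and all checks take polynomial time. Alternating polynomial time is PSPACE \cite{CKS}.

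In the cryptographic case, a profile has $|\A|\,|Z|\,2^{|Z|}$ bits. All checks take exponential time once the sets $\cl(X\cup\{a\})\cap Z$ are known. These sets are determined by exponentially many deduction queries of polynomial size. This gives decidability when deduction is decidable, and membership in $\AEXP$ when deduction is in EXPTIME. (Both complexity classes are closed under complement.) Conversely, by Lemma~\ref{lem:clause}, $X\Rightarrow_aN$ is concretely valid if and only if $N\in\cl(X\cup\{a\})$.

For PSPACE-hardness, let $\phi$ be a formula of IL over ordinary variables. If IL proves $\phi$, then $\phi$ is concretely valid. Otherwise take a Kripke countermodel, and pair the type of each of its points with the profile consisting of all tests. These nodes form a certificate, so $\phi$ is not concretely valid. Provability in IL is PSPACE-complete \cite{Statman}.

$\AEXP$-hardness is proved in Appendix~\ref{app:hard}.
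\end{proof}

\begin{theorem}[A theory with no effective axiomatisation]\label{thm:nonre}
There is a term theory without encryption that has polynomial-time deduction and whose concretely valid formulas are not recursively enumerable. After encryption is added to it, with $\N$ infinite, concrete validity is $\AEXP$-complete.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nonre}.\end{proof}

For comparison, encryption with easy deduction does not raise the complexity of LIiP itself.

\begin{proposition}[LIiP]\label{prop:abstract}
For every term theory, LIiP is complete for finite suitable models. If deduction is in PSPACE, provability in LIiP is PSPACE-complete.
\end{proposition}
\begin{proof}See Appendix~\ref{app:abstract}.\end{proof}

\begin{remark}\label{rem:source}
We have avoided the theorems of \cite{LIiP} for two reasons. In the arXiv version, the completeness and decidability proofs pass from the unprovability of $\phi$ to the satisfiability of $\neg\phi$. That step fails for $p\vee\neg p$. Moreover, Theorem~2.44 there would yield $\neg p\vee\neg\neg p$, which fails in a suitable three-point fork.
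\end{remark}

\section{Conclusion}\label{sec:concl}
For pure and cryptographic term theories, $\LP$ is the logic of input histories. Its complexity is known exactly in the pure case, and in the cryptographic case whenever deduction is in EXPTIME. We have not treated equational theories such as exclusive or, agent-dependent rules such as the signing axiom of \cite{LiP}, or encryption with finitely many nonces.

The closest work is \cite{LIiP}. We know of no earlier completeness or complexity theorem for its concrete semantics. Several of our ingredients have precedents in other settings.

Kripke models whose points are sets of Horn rules are familiar from proof-theoretic semantics. Piecha, de Campos Sanz and Schroeder-Heister \cite{PSS} showed that semantics over atomic rule systems validate more than IL. Stafford, Piecha and Schroeder-Heister \cite{SPS} give complete systems for several such semantics. Becker, Russo and Sultana \cite{BRS} axiomatise, in a counterfactual logic, the effect of submitting Horn clauses to a policy. For a single agent, our cryptographic schema (R) expresses the effect of adding one Horn rule, and we do not claim that idea as new. What we add is the exact reduction of message histories to such rules, several agents receiving one at a time, freely interpreted variables, and the complexity bounds.

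Prime theories and finite types are standard tools. Our exponential lower bound starts from a problem of Hannula, Kontinen, L\"uck and Virtema \cite{HKLV}. It simulates alternation by implications whose conclusion says that a set has become too small. This device is used at the PSPACE level in team semantics, by Ebbing, Lohmann and Yang \cite{ELY} and by Grilletti and Ciardelli \cite{GC}. Abbreviation by fresh variables is used as in \cite{Statman}.

\begin{thebibliography}{HKLV16}
\bibitem[BRS12]{BRS} M.~Y. Becker, A.~Russo, and N.~Sultana. Foundations of logic-based trust management. In \emph{IEEE Symposium on Security and Privacy}, 2012.
\bibitem[CKS81]{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1), 1981.
\bibitem[DY83]{DY} D.~Dolev and A.~C. Yao. On the security of public key protocols. \emph{IEEE Transactions on Information Theory}, 29(2), 1983.
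\bibitem[ELY13]{ELY} J.~Ebbing, P.~Lohmann, and F.~Yang. Model checking for modal intuitionistic dependence logic. In \emph{Logic, Language, and Computation (TbiLLC 2011)}. Springer, 2013.
\bibitem[GC24]{GC} G.~Grilletti and I.~Ciardelli. Complexity of the model checking problem for inquisitive propositional and modal logic. arXiv:2403.14260, 2024.
\bibitem[HKLV16]{HKLV} M.~Hannula, J.~Kontinen, M.~L\"uck, and J.~Virtema. On quantified propositional logics and the exponential time hierarchy. In \emph{GandALF}, EPTCS 226, pages 198--212, 2016.
\bibitem[Kra12]{LiP} S.~Kramer. A logic of interactive proofs (formal theory of knowledge transfer). arXiv:1201.3667, 2012.
\bibitem[Kra13]{LIiP} S.~Kramer. Logic of intuitionistic interactive proofs (formal theory of perfect knowledge transfer). arXiv:1309.1328, 2013.
\bibitem[Min67]{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
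\bibitem[PCS15]{PSS} T.~Piecha, W.~de Campos Sanz, and P.~Schroeder-Heister. Failure of completeness in proof-theoretic semantics. \emph{Journal of Philosophical Logic}, 44, 2015.
\bibitem[SPS25]{SPS} W.~Stafford, T.~Piecha, and P.~Schroeder-Heister. Logics of proof-theoretic validity. \emph{Topoi}, 2025. doi:10.1007/s11245-025-10248-7.
\bibitem[Sta79]{Statman} R.~Statman. Intuitionistic propositional logic is polynomial-space complete. \emph{Theoretical Computer Science}, 9, 1979.
\end{thebibliography}

\appendix
\section{Remaining proofs}
\subsection{The lower bound of Theorem~\ref{thm:complexity}.2}\label{app:hard}
By \cite[Theorem~3.11]{HKLV}, it is $\AEXP$-complete to decide the truth of sentences
\[\Psi=\mathsf Q_1f_1\cdots\mathsf Q_mf_m\ \forall\bar x\ \ \theta\big(\bar x,f_1(\bar x_1),\dots,f_m(\bar x_m)\big).\]
Here each $\mathsf Q_j$ is $\forall$ or $\exists$, each $f_j$ ranges over Boolean functions, and each $\bar x_j$ is a given subtuple of the Boolean variables $\bar x$. The matrix $\theta(\bar x,\bar y)$ is propositional, with $\bar y=y_1,\dots,y_m$.

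We put $\theta$ in negation normal form. By adding dummy functions, we may assume that $m\geq2$ is even and that the quantifiers alternate, starting with $\forall$. Define
\[\Psi_m(f_1,\dots,f_m):=\forall\bar x\,\theta,\qquad
\Psi_{j-1}(f_1,\dots,f_{j-1}):=\forall f_j\,\neg\Psi_j(f_1,\dots,f_j).\]
Then $\Psi_0$ is equivalent to $\Psi$.

\paragraph{Histories as sets of assignments}
For each variable $z$ in $\bar x\bar y$, take two nonces $z^0,z^1$, all distinct. Write $\hat z^b$ for $\kn\CM{z^b}$. For an assignment $v$ to $\bar x\bar y$, let $X_v:=\{z^{v(z)}\mid z\text{ in }\bar x\bar y\}$. Put
\[T(s):=\{v\mid\cl_\CM^s(X_v)\text{ contains no }z^{1-v(z)}\}.\]
By Fact~\ref{fact:nonce}, $T(\mathtt 0)$ contains all assignments. Moreover,
\begin{equation}\label{eq:sub}
\{T(s')\mid s'\sqsupseteq s\}=\{T'\mid T'\subseteq T(s)\}.
\end{equation}
The inclusion $\subseteq$ is clear. Given $T'\subseteq T(s)$, take a fresh $r$ and send $\CM$ the lock $\ell_r(X_v,y_1^{1-v(y_1)})$ for each $v\notin T'$. This removes every such $v$. For $v'\in T'$, the set $C=\cl_\CM^s(X_{v'})$ includes no $X_v$ with $v\ne v'$. So $v'$ remains, by Lemma~\ref{lem:lock}.

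\paragraph{Boolean quantifiers}
Define
\[\mathsf Az\,\Theta:=(\hat z^0\to\Theta)\wedge(\hat z^1\to\Theta),\qquad
\mathsf Ez\,\Theta:=(\hat z^0\to\Theta)\vee(\hat z^1\to\Theta).\]
Suppose that the truth of $\Theta$ at a history $s$ is a monotone function $F(K)$ of $K=\cl_\CM^s(\emptyset)$. Then the truth of $\hat z^b\to\Theta$ is $F(\cl(K\cup\{z^b\}))$, which is again monotone in $K$.

Let $\beta$ be built from the atoms $\hat z^b$ by $\wedge$ and $\vee$, and put in front of it a prefix of $\mathsf A$'s and $\mathsf E$'s that binds each variable once. By induction, the result holds at $s$ if and only if the statement ``$\beta$ is true when $\CM$ knows exactly $\cl_\CM^s(X_v)$'' holds under the corresponding $\forall/\exists$-prefix on the values of $v$.

We use two choices of $\beta$. For $\kappa:=\bigvee_z(\hat z^0\wedge\hat z^1)$, the statement is ``$v\notin T(s)$''. Let $\theta^+$ result from $\theta$ by replacing the literals $z$ and $\neg z$ with $\hat z^1$ and $\hat z^0$. For $\kappa\vee\theta^+$, the statement is ``$v\notin T(s)$ or $v$ satisfies $\theta$''.

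\paragraph{Function quantifiers}
Let $T_{f_1\dots f_j}$ be the set of assignments with $y_i=f_i(\bar x_i)$ for all $i\le j$. Let $\bar z_j$ list the variables outside $\bar x_jy_j$, and define
\begin{align*}
\mathrm{Def}_j&:=\mathsf A\bar x_j\ \mathsf Ey_j\ \mathsf A\bar z_j\ \kappa,\\
\mathrm{Err}_j&:=\mathsf E\bar x\ \mathsf Ay_1\cdots\mathsf Ay_j\ \mathsf Ey_{j+1}\cdots\mathsf Ey_m\ \kappa,\\
\Phi_m&:=\mathsf A\bar x\ \mathsf A\bar y\ (\kappa\vee\theta^+),\\
\Phi_{j-1}&:=(\mathrm{Def}_j\wedge\Phi_j)\to\mathrm{Err}_j.
\end{align*}
The formula $\mathrm{Def}_j$ holds at $s$ if and only if, for each value of $\bar x_j$, some value of $y_j$ never accompanies it in $T(s)$. Equivalently, there is an $f_j$ such that $y_j=f_j(\bar x_j)$ throughout $T(s)$.

Now suppose that $T(s)\subseteq T_{f_1\dots f_j}$. For each value of $\bar x$, every choice of $y_1,\dots,y_j$ other than the one prescribed by $f_1,\dots,f_j$ is already absent from $T(s)$. So $\mathrm{Err}_j$ holds at $s$ if and only if $T(s)\ne T_{f_1\dots f_j}$.

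We claim that
\[T(s)=T_{f_1\dots f_j}\quad\text{implies}\quad\big(s\models\Phi_j\text{ iff }\Psi_j(f_1,\dots,f_j)\big).\]
This is clear for $j=m$. Assume it for $j$, and let $T(s)=T_{f_1\dots f_{j-1}}$. The extensions $s'$ of $s$ that satisfy $\mathrm{Def}_j$ but not $\mathrm{Err}_j$ are those with $T(s')=T_{f_1\dots f_j}$ for some $f_j$. By \eqref{eq:sub}, every $f_j$ arises in this way. So $s\models\Phi_{j-1}$ if and only if $\Psi_j$ is false for every $f_j$. This proves the claim.

Taking $j=0$ and $s=\mathtt 0$, and using persistence, we find that $\Phi_0$ is concretely valid if and only if $\Psi$ is true.

\paragraph{Size}
Written out, $\Phi_0$ is exponentially long, but it has only polynomially many distinct subformulas. For each subformula $\psi$, take an ordinary variable $p_\psi$. Let $\delta$ be the conjunction of the formulas $p_\psi\leftrightarrow\psi$ for atomic $\psi$, and $p_{\psi\circ\psi'}\leftrightarrow(p_\psi\circ p_{\psi'})$ for compound subformulas. Then $\delta\to p_{\Phi_0}$ is computable from $\Psi$ in polynomial time.

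Wherever $\delta$ holds, each $p_\psi$ is equivalent to $\psi$. Also, $\delta$ holds everywhere if each $p_\psi$ is given the truth set of $\psi$. Hence $\delta\to p_{\Phi_0}$ is concretely valid if and only if $\Phi_0$ is. \qed

\subsection{Proof of Theorem~\ref{thm:nonre}}\label{app:nonre}
Fix a deterministic two-counter machine, with initial state $q_0$ and halting state $q_h$, for which the set $H$ of all $n$ such that it halts from the counter values $(n,0)$ is undecidable \cite{Minsky}. Then $H$ is recursively enumerable and its complement is not.

Add to the pure theory a constant $0$, unary symbols $\mathsf s,\mathsf{key},\mathsf{done}$, a binary symbol $\mathsf{start}$, and a 4-ary symbol for each control state. Write $\bar n$ for $\mathsf s^n(0)$. The \emph{machine rules} are
\[\mathsf{start}(x,c),\mathsf{key}(x)\,/\,q_0(x,x,0,c),\qquad q_h(x,y,z,c)\,/\,\mathsf{done}(x),\]
together with rules for the instructions. An increment of the first counter gives
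\[q(x,y,z,\mathsf s(c))\,/\,q'(x,\mathsf s(y),z,c).\]
A test with decrement gives
\[q(x,\mathsf s(y),z,\mathsf s(c))\,/\,q'(x,y,z,c),\qquad q(x,0,z,\mathsf s(c))\,/\,q''(x,0,z,c).\]
The second counter is treated symmetrically. Thus $x$ records the input and $c$ is a clock.

\paragraph{Deduction}
Deduction is polynomial, with or without encryption. Call a message \emph{composable} from a set if it can be built from that set by pairing and, if present, encryption. Saturate the given set under unpairing, the machine rules, and decryption with composable keys.

Each message added is either a subterm of the input or lies on the deterministic run issuing from such a subterm. The clock bounds the length of each run, and the terms of a run have linear size. So saturation takes polynomial time.

The messages composable from the saturated set form a closed set. Indeed, any of them outside the saturated set is a pair or ciphertext with composable components, and so matches no premise of a machine rule. Hence they are exactly the deducible messages. Theorem~\ref{thm:complexity} now gives the claim about the theory with encryption.

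\paragraph{Validity}
In the theory without encryption, consider
\[\eta_n:=\big(\kn\CM{\mathsf{key}(\bar n)}\to\kn\CM{\mathsf{done}(\bar n)}\big)\to\kn\CM{\mathsf{done}(\bar n)}.\]
If the machine halts on $n$ in $m$ steps, then $\eta_n$ fails at the one-event history $(\CM,\mathsf{start}(\bar n,\bar m))$, by Lemma~\ref{lem:clause}.

Suppose that it does not halt. Let $s$ be any history and put $C:=\cl_\CM^s(\emptyset)$. Let $E$ consist of $\mathsf{key}(\bar n)$ and all messages $q(\bar n,\bar i,\bar j,M)$ such that the configuration $(q,i,j)$ occurs in the run on $n$. None of these has $q=q_h$. The messages composable from $C\cup E$ therefore form a closed set, which contains $\mathsf{done}(\bar n)$ only if $C$ does. By Lemma~\ref{lem:clause}, the antecedent of $\eta_n$ at $s$ implies its consequent.

So $\eta_n$ is concretely valid if and only if $n\notin H$. \qed

\subsection{Proof of Proposition~\ref{prop:abstract}}\label{app:abstract}
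Let $\phi$ be modality-free, let $Z$ consist of the names and the messages in its knowledge atoms, and put $\omega:=\kn\CM{\langle Z\rangle}$. We use types over the subformulas of $\neg\neg\omega\to\phi$. For a type $t$, put
\[K_a(t):=\cl(\{a\}\cup\{M\mid\kn aM\in t\}).\]
By recursion on larger types, call $t$ \emph{realisable} if
\begin{itemize}
\item it contains every subformula $\kn aN$ with $N\in K_a(t)$, and
\item for each pending $\psi\to\psi'$, some realisable $u\supsetneq t$ contains $\psi$ and omits $\psi'$.
\end{itemize}
The type of each prime LIiP-theory is realisable, by downward induction on its size, and it contains $\neg\neg\omega$ by Lemma~\ref{lem:elim}. So if $\phi$ is unprovable, some realisable $t_0$ contains $\neg\neg\omega$ and omits $\phi$.

Conversely, given such a $t_0$, order its realisable supersets by inclusion. A maximal one has no pending implication, so it contains $\omega$, and hence every subformula of the form $\kn\CM M$. Let $a$ know $K_a(t)$ at $t$, except that $\CM$ knows every message at maximal points. Interpret ordinary variables by membership. This is a finite suitable model. By induction, a subformula holds at $t$ if and only if it belongs to $t$. So the model refutes $\phi$, which is then unprovable by Proposition~\ref{prop:sound}.

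The recursion for realisability has linear depth, so it runs in polynomial space if deduction does. For hardness, any Kripke countermodel of an IL formula becomes suitable when all knowledge atoms are made true. So LIiP is conservative over IL, and \cite{Statman} applies. \qed

\end{document}
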